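# The Sharp Aspect-Ratio Threshold for High-Dimensional Linear Regression under Weak Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alaya (2026) considers heteroskedastic time-series regressions with $K$ regressors, $T$ observations and $h$ periods of feedback from errors to regressors, and obtains a consistent and asymptotically normal estimator when $K/T$ stays below $1/(h+1)$. We determine how large $K/T$ can be when the exogenous part of the regressors is, up to a low-rank term, a linear process with a common spectral density. The threshold is the value of a least-squares problem in $h$ unknowns. It always exceeds $1/(h+1)$, is at least $3/4$ when $h=1$, and stays bounded away from zero as $h$ grows. Below the threshold, a closed-form estimator is $\sqrt T$-consistent under arbitrary bounded heteroskedasticity, without knowledge of the spectral density or of the regressors that receive feedback. Asymptotic normality and conservative inference extend to the same range. Above the threshold no estimator is consistent, even with homoskedastic normal errors.

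## 1 Introduction

In many time-series regressions today's error moves tomorrow's regressors, so that only weak exogeneity is credible. Mikusheva and Sølvsten (2025) (henceforth M&S) found that such feedback can make ordinary least squares (OLS) inconsistent when the regressors are autocorrelated and the aspect ratio $K/T$ does not vanish. Their correction requires homoskedastic errors. Alaya (2026) removed that requirement with the Divide-and-Conquer (DaC) estimator, which averages OLS over $h+1$ interleaved subsamples. Each subsample must have more rows than there are regressors, so his theorems assume $\limsup K/T<1/(h+1)$. This leaves open whether the restriction belongs to the estimator or to the problem.

We answer this question for regressors whose exogenous parts share a spectral density $f$, as they do in the autoregressive simulation designs of both papers. The critical aspect ratio is

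$$\kappa_h(f)=\min_{\gamma_1,\dots,\gamma_h\in\mathbb R}\ \frac1{2\pi}\int_{-\pi}^{\pi}\left|1-\frac{\sum_{l=1}^h\gamma_le^{il\lambda}}{f(\lambda)}\right|^2d\lambda. \tag{1}$$

Below $\kappa_h(f)$ we construct a $\sqrt T$-consistent estimator. Above it we show that consistent estimation is impossible. For AR(1) regressors with coefficient $0.9$, the admissible aspect ratio rises from $0.5$ to $0.835$ when $h=1$, and from $0.2$ to $0.532$ when $h=4$.

We keep the feedback model of M&S and Alaya (2026), in which every regressor may receive feedback. The positive results rest on a theorem for non-random designs that contains Alaya's consistency and normality theorems as special cases. The main work is to find weights that satisfy its conditions all the way up to $\kappa_h(f)$, and to prove the converse.

Besides Alaya (2026), two papers are closest to this one. From M&S we take the idea of cancelling the bias with a non-symmetric weight matrix. For $h=1$, their sufficient condition for such a matrix to exist is $K<T/5$, which can be relaxed towards $K<T/2$ when autocorrelation is weak (Lemma 1 of the arXiv version). Mikusheva, Sølvsten and Jing (2026) centre an estimator by placing zeros in a partialling-out matrix, and our condition (W2) is an approximate version of theirs. Their model has independent clusters, and all but a fixed number of regressors are known to be strictly exogenous. To our knowledge, neither the threshold (1) nor an estimator attaining it has appeared before.

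Several tools are borrowed. Our random matrix input is from Bandeira, Boedihardjo and van Handel (2023), combined with a Fock-space factorisation in the style of Lehner (1999). The use of two copies of the regression adapts the Hermitian reduction of Feinberg and Zee (1997). The converse combines Le Cam's two-mixture method with the logarithmic Sobolev inequality of Gross (1975). The standard errors follow the HC3 principle of MacKinnon and White (1985). Inflating them to cover the covariances created by feedback is Alaya's idea.

**General notation.** The constants $c,C>0$ do not depend on $T$ and may change between occurrences. We abbreviate "with probability approaching one" to w.p.a.1 and put $\kappa_T=K/T$. A *symbol* is a $2\pi$-periodic function with $a(-\lambda)=\overline{a(\lambda)}$. Its average over the frequencies $2\pi j/T$, $j=1,\dots,T$, is $\langle a\rangle$, which is real. Maxima of symbols are taken over these frequencies.

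**Matrix notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\operatorname{Re}\mathbf A=(\mathbf A+\mathbf A^*)/2$, $e_j$ for a coordinate vector and $\odot$ for the entrywise product. The real $T\times T$ circulant matrix $\mathbf C[a]$ has entries $\langle ae^{-i(t-s)\lambda}\rangle$. For matrix symbols it is defined blockwise. Then $\mathbf C[a]\mathbf C[b]=\mathbf C[ab]$, $\mathbf C[a]'=\mathbf C[a^*]$ and $\|\mathbf C[a]\|_2=\max\|a\|_2$.

## 2 The stacked estimator

The data are the $T\times K$ matrix $\mathbf X$ with rows $x_t'$ and the vector $y$, generated by

$$y_t=x_t'\beta+\varepsilon_t,\qquad x_t=\tilde x_t+\sum_{l=1}^h\alpha_l\varepsilon_{t-l},\qquad t=1,\dots,T. \tag{2}$$

The horizon $h\ge1$ is fixed and known. The target is $r'\beta$ for a known non-random $r$. The matrix with rows $\tilde x_t'$ is $\tilde{\mathbf X}$.

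Fix an integer $m$, a unit vector $\iota\in\mathbb R^m$ and an $mT\times mT$ weight matrix $\mathbf B$. Write $\mathbf J=\iota\otimes\mathbf I_T$, and let an underline denote $m$ diagonal copies, as in $\underline{\mathbf X}=\mathbf I_m\otimes\mathbf X$. Define

$$\mathbf F(\mathbf X)=(\underline{\mathbf X}'\mathbf B\underline{\mathbf X})^{-1}\underline{\mathbf X}'\mathbf B,\qquad \mathbf H(\mathbf X)=\mathbf B-\mathbf B\underline{\mathbf X}\mathbf F(\mathbf X),\qquad \mathbf\Pi(\mathbf X)=\mathbf I_T-\mathbf J'\underline{\mathbf X}\mathbf F(\mathbf X)\mathbf J.$$

The *stacked estimator* is

$$\hat\beta=(\iota'\otimes\mathbf I_K)\,\mathbf F(\mathbf X)\,\mathbf Jy.$$

It satisfies $r'(\hat\beta-\beta)=w'\varepsilon$ with $w=\mathbf J'\mathbf F(\mathbf X)'(\iota\otimes r)$, and its residual vector is $\hat\varepsilon=y-\mathbf X\hat\beta=\mathbf\Pi(\mathbf X)\varepsilon$. OLS and the M&S estimator have $m=1$. The DaC estimator has $m=h+1$ and equal entries in $\iota$, and its $\mathbf B$ is diagonal with $v$th block the indicator of subsample $v$. The bias is governed by the numbers

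$$d_{jlt}=(e_j\otimes e_{t+l})'\,\mathbf H(\tilde{\mathbf X})\,\mathbf Je_t,\qquad 1\le j\le m,\quad 1\le l\le h,\quad 1\le t\le T-l.$$

We take $m=2$ and $\iota=(1,0)'$. Given a positive symbol $f$, let $\gamma=\sum_{l=1}^h\gamma_le^{il\lambda}$ minimise $\langle|1-\gamma/f|^2\rangle$ over real coefficients. Put $\phi=1-\gamma/f$ and $k_T=\langle|\phi|^2\rangle$. If $k_T>\kappa_T$, define

$$\omega_0=|\phi|^2+k_T-\kappa_T,\qquad \omega=\omega_0-2if\sum_{l=1}^h\Big\langle\frac{\omega_0\cos l\lambda}{f}\Big\rangle\sin l\lambda,\qquad s=\frac{\sqrt{k_T-\kappa_T}}{\max|\omega|},$$

and

$$g=\begin{pmatrix}s\omega&-\bar\phi\\ \phi&s\bar\omega\end{pmatrix},\qquad \Omega=g^{-1}-\kappa_T\langle g\rangle^{-1},\qquad \mathbf B(f)=\mathbf C\big[(f\Omega)^{-1}\big]. \tag{3}$$

The reasoning behind (3) is as follows. For a stationary design, weights of this form give $\mathbf H\approx\mathbf C[g/f]$ under a stability condition, which for scalar $g$ reads $\kappa_T\langle|g|^2\rangle<\langle g\rangle^2$. The bias disappears if Fourier coefficients $1,\dots,h$ of $g\iota/f$ vanish. The best scalar choice is $g=\phi$, for which stability means $\kappa_T<k_T$. With that choice, however, feedback could make the normal equations singular. The second copy prevents this by making $\operatorname{Re}\mathbf B$ positive definite.

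As $f$ is unknown, we estimate it by pooling all regressors:

$$\hat f(\lambda)=\sum_{|j|\le T^{1/3}}\hat c_je^{ij\lambda},\qquad \hat c_j=\frac1{KT}\sum_{t=1}^Tx_t'x_{t-j},$$

with time indices taken modulo $T$. The *spectral estimator* is the stacked estimator with weights $\mathbf B(\hat f)$. It is given an arbitrary value if any step is undefined.

## 3 Asymptotic theory

Write $\varepsilon_t=\sigma_t\tilde\varepsilon_t$, and let $\mathcal D$ collect $\tilde{\mathbf X}$, $\beta$, the $\alpha_l$ and the $\sigma_t$. Alaya (2026) takes $\mathcal D$ to be non-random, so the parameters may be related to the design in any way. We retain this freedom by allowing arbitrary dependence among the components of $\mathcal D$.

**Assumption *Feedback and Errors*.** *Model (2) holds with $\|\alpha_l\|\le C$, $c\le\|r\|\le C$ and $c\le\sigma_t\le C$. The variables $\tilde\varepsilon_{1-h},\dots,\tilde\varepsilon_T$ are independent of each other and of $\mathcal D$, with mean zero, unit variance and fourth moments at most $C$.*

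**Assumption *Stationary Design*.** *$K/T\to\kappa\in(0,1)$ and $\tilde{\mathbf X}=\mathbf G+\boldsymbol\Delta$, where:*

*(a) Row $t$ of $\mathbf G$ is $\sum_j\psi_j\eta_{t-j}'\boldsymbol\Gamma^{1/2}$. The entries of the $\eta_t\in\mathbb R^K$ are i.i.d. from a fixed law with mean zero, unit variance and finite eighth moment. The non-random covariance matrix $\boldsymbol\Gamma$ has trace $K$ and eigenvalues in $[c,C]$.*

*(b) The real scalars $\psi_j$ are fixed, $\sum_jj^2|\psi_j|<\infty$, and $f=|\psi|^2>0$, where $\psi(\lambda)=\sum_j\psi_je^{ij\lambda}$.*

*(c) $\|\boldsymbol\Delta\|_*=O_p(\sqrt T)$, and $\lambda_{\min}(\tilde{\mathbf X}'\tilde{\mathbf X}/T)\ge c$ w.p.a.1.*

The term $\boldsymbol\Delta$ may depend on $\mathbf G$. It accommodates any fixed number of regressors with bounded mean square and arbitrary dynamics, such as an intercept, seasonal dummies or the regressor of interest. Our main result is the following.

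**Theorem 1 (Sharp threshold for consistency).**

*(i) Under Assumptions* Feedback and Errors *and* Stationary Design*, if $\kappa<\kappa_h(f)$, the spectral estimator satisfies*
$$r'(\hat\beta-\beta)=O_p(T^{-1/2}).$$

*(ii) Let $\psi$, $\boldsymbol\Gamma$ and $r$ be as in these assumptions, and let $\kappa_h(f)<\kappa<1$. There are two sequences of data generating processes $\mathbb P_+$ and $\mathbb P_-$ that satisfy both assumptions, with normal $\eta_t$, i.i.d. $N(0,1)$ errors and $\|\beta\|\le C$, such that every estimator $\hat\theta(\mathbf X,y)$ obeys*
$$\liminf_{T\to\infty}\ \max_\pm\ \mathbb P_\pm\big[|\hat\theta-r'\beta|>c\big]\ge c.$$

Both $\mathbb P_\pm$ are mixtures of processes with non-random $\mathcal D$. Every estimator therefore also fails along some non-random sequence with a well-conditioned full-sample Gram matrix. In these processes the feedback direction is related to the design. Part (ii) makes no claim about the narrower model in which that direction is known or independent of the design.

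For normality we need a condition on influential observations, stated for given non-random weights.

**Assumption *No Influential Observations*.** *For $j\le m$ and $a\in\{r,\alpha_1,\dots,\alpha_h\}$,*
$$\|\mathbf J'\mathbf F(\tilde{\mathbf X})'(e_j\otimes a)\|_\infty=o_p(T^{-1/2}).$$

For the DaC weights this is the leverage condition in Alaya's assumption of the same name. For $\mathbf B(f)$ it holds automatically if $\boldsymbol\Delta=0$, the $\eta_t$ are normal and the $\alpha_l$ are non-random. Each coordinate is then the inner product of $\boldsymbol\Gamma^{-1/2}a$ with a rotation-invariant vector whose length is $O_p(T^{-1/2})$ uniformly in $t$. The maximum is therefore $O_p(\sqrt{\log T}/T)$.

For inference we use

$$\hat\Sigma=\frac2{\varpi^2}\sum_{t=1}^Tw_t^2\hat\varepsilon_t^2, \tag{4}$$

with $\varpi=1-K/T$ for the spectral estimator.

**Theorem 2 (Asymptotic normality and conservative inference).** *Let the conditions of Theorem 1(i) hold, together with Assumption* No Influential Observations *for $\mathbf B(f)$. Suppose that $(\sigma_t)$ is independent of $(\eta_t)$. Then the spectral estimator has the following properties.*

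*(i) There is a function $\Sigma=O_p(T^{-1})$ of $\mathcal D$ such that the Lévy distance between $N(0,T\Sigma)$ and the law of $\sqrt T\,r'(\hat\beta-\beta)$ given $\mathcal D$ is $o_p(1)$. If $r$ is at distance at least $c$ from the span of the $\alpha_l$, then $r'(\hat\beta-\beta)/\sqrt\Sigma\xrightarrow{d}N(0,1)$.*

*(ii) $\hat\Sigma=O_p(T^{-1})$ and, for every $z>0$, with $\Phi$ the standard normal distribution function,*
$$\liminf_{T\to\infty}\mathbb P\Big[|r'(\hat\beta-\beta)|\le z\sqrt{\hat\Sigma}\Big]\ge2\Phi(z)-1.$$

The variances in Theorem 2 may follow any deterministic pattern. Theorem 1(i) also lets them depend on the entire design.

The positive results follow from a theorem that does not require stationarity.

**Theorem 3 (Non-random designs).** *Let $\mathcal D$ and $\mathbf B$ be non-random and let Assumption* Feedback and Errors *hold. Consider the conditions*

*(W1) $\|\tilde{\mathbf X}\|_2\le C\sqrt T$, $\|\mathbf B\|_2\le C$, $\operatorname{Re}\mathbf B\succeq0$ and $\underline{\tilde{\mathbf X}}'(\operatorname{Re}\mathbf B)\underline{\tilde{\mathbf X}}\succeq cT\,\mathbf I$;*

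*(W2) $\sum_{j,l,t}d_{jlt}^2\le C$;*

*(W3) $\sum_t\sigma_t^2d_{jlt}=o(\sqrt T)$ for all $j,l$;*

*(W4) $\sum_t\max\{\varpi-\mathbf\Pi(\tilde{\mathbf X})_{tt},0\}^2\le C$, where $\varpi\in[c,C]$ is the number used in (4).*

*Under (W1) and (W2), the stacked estimator satisfies $r'(\hat\beta-\beta)=O_p(T^{-1/2})$. If (W3) and Assumption* No Influential Observations *also hold, so does the conclusion of Theorem 2(i). If (W4) holds as well, so does that of Theorem 2(ii).*

For the DaC weights all $d_{jlt}$ are zero, and (W1) follows from Alaya's bounds on the subsample Gram matrices. His rank condition keeps $r$ away from the span of the $\alpha_l$. Theorem 3 thus contains his Theorems 1 and 2, without requiring identically distributed normalised errors.

## 4 The size of the threshold

**Proposition 1 (Values of the threshold).** *Let $f$ be as in Assumption* Stationary Design*, with autocorrelations $\rho_j$.*

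*(i) $\kappa_h(f)>1/(h+1)$, and $\kappa_1(f)\ge3/4$.*

*(ii) $\kappa_h(f)\ge1/\sum_{j\in\mathbb Z}\rho_j^2$ for every $h$.*

*(iii) For an AR(1) process with coefficient $0<|\rho|<1$, put $u=\rho^{2h+2}$ and $S=\sum_{j=0}^{h+1}\rho^{2j}$. Then*
$$\kappa_h(f)=\frac{S(1+u)-2(h+2)u}{S^2-(h+2)^2u},$$
*which decreases to $1-\rho^2$ as $h\to\infty$.*

Table 1 evaluates part (iii). The value $\rho=0.9$ is the one used in Alaya's simulations.

Table 1: Upper limit of the admissible aspect ratios

| | $h=1$ | $h=2$ | $h=3$ | $h=4$ | $h\to\infty$ |
|---|---|---|---|---|---|
| DaC, $1/(h+1)$ | 0.500 | 0.333 | 0.250 | 0.200 | 0 |
| $\kappa_h(f)$, $\rho=0.9$ | 0.835 | 0.703 | 0.605 | 0.532 | 0.190 |
| $\kappa_h(f)$, $\rho=0.5$ | 0.879 | 0.808 | 0.774 | 0.759 | 0.750 |

## 5 Conclusion

For regressors with a common spectral density, the limit $1/(h+1)$ is a consequence of splitting the sample. Feedback in unknown directions imposes a limit of its own, $\kappa_h(f)$, and the spectral estimator attains it. Heteroskedasticity does not move this limit. We have not treated the boundary case $\kappa=\kappa_h(f)$, efficiency or finite-sample performance. Our confidence intervals, like Alaya's, are conservative.

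## References

Alaya, Yassin (2026). "The Divide-and-Conquer estimator for high-dimensional linear regression under weak exogeneity". Working paper.

Bai, Zhi-Dong and Jack W. Silverstein (1998). "No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices". In: *The Annals of Probability* 26.1, pp. 316–345.

Bai, Zhi-Dong and Yong-Quan Yin (1993). "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix". In: *The Annals of Probability* 21.3, pp. 1275–1294.

Bandeira, Afonso S., March T. Boedihardjo, and Ramon van Handel (2023). "Matrix concentration inequalities and free probability". In: *Inventiones Mathematicae* 234, pp. 419–487. arXiv:2108.06312.

Feinberg, Joshua and Anthony Zee (1997). "Non-Hermitian random matrix theory: method of Hermitian reduction". In: *Nuclear Physics B* 504, pp. 579–608.

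Gross, Leonard (1975). "Logarithmic Sobolev inequalities". In: *American Journal of Mathematics* 97.4, pp. 1061–1083.

Lehner, Franz (1999). "Computing norms of free operators with matrix coefficients". In: *American Journal of Mathematics* 121.3, pp. 453–486.

MacKinnon, James G. and Halbert White (1985). "Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties". In: *Journal of Econometrics* 29.3, pp. 305–325.

Mikusheva, Anna and Mikkel Sølvsten (2025). "Linear regression with weak exogeneity". In: *Quantitative Economics* 16.2, pp. 367–403. arXiv:2308.08958.

Mikusheva, Anna, Mikkel Sølvsten, and Baiyun Jing (2026). "Estimation and exclusion restrictions in clustered linear models". arXiv:2508.12860.

Pisier, Gilles (1986). "Probabilistic methods in the geometry of Banach spaces". In: *Probability and Analysis*. Lecture Notes in Mathematics 1206, pp. 167–241.

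Rotar', Vladimir I. (1979). "Limit theorems for polylinear forms". In: *Journal of Multivariate Analysis* 9.4, pp. 511–530.

## A Proofs

Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)'$ and $\varepsilon^+=(\varepsilon_{1-h},\dots,\varepsilon_T)'$. Notation introduced inside a proof is local to it, and all statements are for large $T$.

We use the following standard bounds. If $\xi$ has independent centred entries with bounded fourth moments, then $\mathbb E(a'\xi)^4\le C\|a\|^4$ and $\operatorname{Var}(\xi'\mathbf D\xi)\le C\|\mathbf D\|_F^2$. If the entries are i.i.d. and standardised with finite eighth moment, then $\mathbb E|\xi'\mathbf D\xi-\operatorname{tr}\mathbf D|^4\le C\|\mathbf D\|_F^4$ (Bai and Silverstein 1998, Lemma 2.7). If $\xi$ is standard normal and $F$ is integrable and locally Lipschitz, then for $p\ge1$ (Pisier 1986)

$$\mathbb E|F(\xi)-\mathbb EF(\xi)|^p\le C_p\,\mathbb E\|\nabla F(\xi)\|^p. \tag{5}$$

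### A.1 Non-random designs

In this subsection $\mathbf F$, $\mathbf H$ and $\mathbf\Pi$ are evaluated at $\tilde{\mathbf X}$. Let $\mathbf A=\mathbf I_m\otimes(\alpha_1,\dots,\alpha_h)$ and $\mathbf E=\mathbf I_m\otimes(\varepsilon_{t-l})_{t\le T,\,l\le h}$, so that $\underline{\mathbf X}=\underline{\tilde{\mathbf X}}+\mathbf E\mathbf A'$.

**Lemma 1 (Linearisation).** *In the setting of Theorem 3, assume (W1) and (W2). Then $\|(\underline{\mathbf X}'\mathbf B\underline{\mathbf X}/T)^{-1}\|_2\le C$ w.p.a.1, and $\|\hat\varepsilon-\mathbf\Pi\varepsilon\|=O_p(1)$. There are bounded non-random $\bar p,\bar q\in\mathbb R^{mh}$ such that*
$$\bar w=\mathbf J'\mathbf F'(\iota\otimes r-\mathbf A\bar q)+T^{-1}\mathbf J'\mathbf H'\mathbf E\bar p \tag{6}$$
*satisfies $\|w-\bar w\|=O_p(T^{-1})$ and $(w-\bar w)'\varepsilon=O_p(T^{-1})$.*

*Proof.* Put
$$\mathbf Q=\underline{\tilde{\mathbf X}}'\mathbf B\underline{\tilde{\mathbf X}}/T,\qquad \mathbf F_*=\mathbf B\underline{\tilde{\mathbf X}}\mathbf Q^{-1}/T,\qquad \mathbf P=\mathbf A'\mathbf Q^{-1}\mathbf A,\qquad \mathbf V=\mathbb E[\mathbf E'\mathbf H\mathbf E]/T.$$
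By (W1), $\mathbf Q^{-1}$, $\mathbf H$ and $\mathbf\Pi$ are bounded, and $\mathbf F$ and $\mathbf F_*$ have norm $O(T^{-1/2})$.

Suppose that $\hat u=u-\underline{\mathbf X}x$ satisfies $\underline{\mathbf X}'\mathbf B\hat u=-Tb$, and set $p=\mathbf A'x$ and $q=-\mathbf E'\mathbf B\hat u/T$. Then $\underline{\tilde{\mathbf X}}'\mathbf B\hat u=-T(b-\mathbf Aq)$, which gives
$$x=\mathbf F(u-\mathbf Ep)+\mathbf Q^{-1}(b-\mathbf Aq),\qquad -\mathbf B\hat u=\mathbf H(\mathbf Ep-u)+T\mathbf F_*(b-\mathbf Aq). \tag{7}$$
Premultiplying these equations by $\mathbf A'$ and $\mathbf E'/T$ yields
$$\left[\begin{pmatrix}\mathbf I&\mathbf P\\-\mathbf V&\mathbf I\end{pmatrix}+O_p(T^{-1/2})\right]\begin{pmatrix}p\\q\end{pmatrix}=\begin{pmatrix}\mathbf A'\mathbf Fu+\mathbf A'\mathbf Q^{-1}b\\ \mathbf E'\mathbf F_*b-\mathbf E'\mathbf Hu/T\end{pmatrix}. \tag{8}$$
The remainder has blocks $\mathbf A'\mathbf F\mathbf E$, $\mathbf V-\mathbf E'\mathbf H\mathbf E/T$ and $\mathbf E'\mathbf F_*\mathbf A$, and does not depend on $(u,b)$.

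The leading matrix has a bounded inverse. Indeed, $\mathbf H=(\mathbf I-\underline{\tilde{\mathbf X}}\mathbf F)'\mathbf B(\mathbf I-\underline{\tilde{\mathbf X}}\mathbf F)$ gives $\operatorname{Re}\mathbf V\succeq0$. For any $q$, (W1) gives $q'\mathbf Pq\ge c\|\mathbf Q^{-1}\mathbf Aq\|^2\ge c\|\mathbf Pq\|^2$. Hence $(\mathbf Pq)'(\mathbf I+\mathbf V\mathbf P)q\ge c\|\mathbf Pq\|^2$. This bounds first $\|\mathbf Pq\|$ and then $\|q\|$ by $C\|(\mathbf I+\mathbf V\mathbf P)q\|$, so the Schur complement has a bounded inverse.

We apply this three times. First take $u=0$ and any $x$. Since $\|\mathbf E\|_2\le C\sqrt T$ w.p.a.1, equations (7) and (8) give $\|x\|\le C\|b\|$. This is the first claim.

Next take $u=\mathbf J\varepsilon$ and $b=0$. The entries of $\mathbf E'\mathbf H\mathbf J\varepsilon$ have means $\sum_t\sigma_t^2d_{jlt}=O(\sqrt T)$ and variances $O(T)$. Thus
$$\mathbf A'\mathbf F\mathbf J\varepsilon=O_p(T^{-1/2}),\qquad \mathbf E'\mathbf H\mathbf J\varepsilon/T=O_p(T^{-1/2}). \tag{9}$$
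So $p,q=O_p(T^{-1/2})$, and (7) shows that $\hat\varepsilon=\mathbf J'\hat u$ is within $O_p(1)$ of $\mathbf\Pi\varepsilon$.

Finally replace $\mathbf B$ by $\mathbf B'$, which replaces $(\mathbf H,\mathbf F_*)$ by $(\mathbf H',\mathbf F')$, and take $u=0$ and $b=\iota\otimes r$. Then $w=-\mathbf J'\mathbf B'\hat u/T$ equals (6) with $(p,q)$ in place of $(\bar p,\bar q)$. By (8), $(p,q)$ is within $O_p(T^{-1/2})$ of a bounded non-random vector $(\bar p,\bar q)$. The last two claims follow, the second by (9). □

*Proof of Theorem 3.* Write $\bar w_t=v_t+\delta_t\varepsilon_t$, where $v=a+\mathbf W\varepsilon^+$, the objects $a,\mathbf W,\delta$ are non-random, and $v_t$ does not involve $\varepsilon_t$. By (6), $\delta_t=T^{-1}\sum_{j,l}\bar p_{jl}d_{jlt}$, with $d_{jlt}=0$ for $t>T-l$. Hence $\|a\|=O(T^{-1/2})$, $\|\delta\|=O(T^{-1})$ and $\|\mathbf W\|_2=O(T^{-1})$. Lemma 1 gives
$$r'(\hat\beta-\beta)=v'\varepsilon+\sum_t\delta_t\sigma_t^2+O_p(T^{-1}),\qquad \|w-v\|=O_p(T^{-1}).$$
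The variable $v'\varepsilon$ is centred, and its linear and quadratic parts are uncorrelated. By the Cauchy–Schwarz inequality, $\Sigma=\operatorname{Var}(v'\varepsilon)$ satisfies
$$cT\|a\|^2\le T\Sigma\le s_T^2:=2T\sum_t\sigma_t^2\,\mathbb Ev_t^2\le C.$$
The term $\sum_t\delta_t\sigma_t^2$ is $O(T^{-1/2})$, which proves the rate. Under (W3) it is $o(T^{-1/2})$.

*Normality.* Put $\mu_t=Ta_t^2+T^{-1}$, with $a_t=0$ for $t\le0$. Then $\sum_t\mu_t\le C$, and $\max_t\mu_t\to0$ by Assumption *No Influential Observations*. We use Lindeberg replacement as in Rotar' (1979). The variable $\sqrt Tv'\varepsilon$ is affine in each $\varepsilon_t$, with a slope whose fourth moment is at most $C\mu_t^2$. Replacing the errors one at a time by normal variables of the same variance therefore changes its characteristic function at a fixed point by at most $C\sum_t\mu_t^{3/2}\to0$.

With normal errors, diagonalisation gives $\sum_i\{b_i\xi_i+c_i(\xi_i^2-1)\}$, where the $\xi_i$ are i.i.d. $N(0,1)$ and $\max|c_i|=O(T^{-1/2})$. Its cumulant of order $j\ge3$ is $O(\max|c_i|^{j-2}\,T\Sigma)\to0$. This proves the normal approximation. Since $\mathbf F\underline{\tilde{\mathbf X}}=\mathbf I$, the vector $\tilde{\mathbf X}'a$ differs from $r$ by a combination of the $\alpha_l$. The distance condition on $r$ therefore gives $T\Sigma\ge c$.

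*Coverage.* Fourth-moment bounds give $\|v\|_\infty=o_p(T^{-1/2})$ and $\|\mathbf\Pi\varepsilon\|_\infty=O_p(T^{1/4})$. With Lemma 1,
$$\|w\odot\hat\varepsilon-v\odot\mathbf\Pi\varepsilon\|\le\|w-v\|\,\|\hat\varepsilon\|_\infty+\|v\|_\infty\|\hat\varepsilon-\mathbf\Pi\varepsilon\|=o_p(T^{-1/2}).$$
Let $U_t=\sqrt{T/\mu_t}\,v_t$ and $V_t=(\mathbf\Pi\varepsilon)_t$. These have bounded fourth moments, and the vectors $U,V$ are affine in $\varepsilon^+$ with coefficient matrices of bounded spectral norm. As $T\|v\odot\mathbf\Pi\varepsilon\|^2=\sum_t\mu_tU_t^2V_t^2$, we get $\hat\Sigma=O_p(T^{-1})$.

For a lower bound, let $\vartheta_n(x)=x^2/(1+x^2/n)$, which lies between $x^2-x^4/n$ and $\min\{x^2,n\}$. Put $R_n=\sum_t\mu_t\vartheta_n(U_t)\vartheta_{n^2}(V_t)$. Neither $U_t$ nor $V_t-\mathbf\Pi_{tt}\varepsilon_t$ involves $\varepsilon_t$, so $\mathbb E[\vartheta_n(U_t)V_t^2]\ge\mathbf\Pi_{tt}^2\sigma_t^2\,\mathbb E\vartheta_n(U_t)$. Using (W4) and $\|\mu\|\to0$,
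$$\mathbb ER_n\ge\sum_t\mu_t\mathbf\Pi_{tt}^2\sigma_t^2\,\mathbb EU_t^2-C/n\ge\varpi^2s_T^2/2-C/n-o(1).$$

For fixed $n$, we have $\|\nabla R_n\|\le C_n\|\mu\|$ and $|\partial_j^2R_n|\le C_n\nu_j$, where $\partial_j=\partial/\partial\varepsilon_j$ and $\nu_j=\sum_t\mu_t\{(\partial_jU_t)^2+(\partial_jV_t)^2\}$. Here $\sum_j\nu_j\le C$ and $\max_j\nu_j\to0$. Let a superscript $j$ denote evaluation at $\varepsilon_j=0$. Taylor's formula gives
$$|R_n-R_n^j|\le|\varepsilon_j(\partial_jR_n)^j|+C_n\nu_j\varepsilon_j^2,\qquad |(\partial_jR_n)^j|\le|\partial_jR_n|+C_n\nu_j|\varepsilon_j|.$$
Since $(\partial_jR_n)^j$ is independent of $\varepsilon_j$, the Efron–Stein inequality yields $\operatorname{Var}R_n\le C_n(\|\mu\|^2+\sum_j\nu_j^2)\to0$.

Letting $n\to\infty$ after $T$ shows that $T\hat\Sigma\ge s_T^2-o_p(1)$. Moreover $s_T\ge c$, because $\mathbf X'w=r$ forces $\|v\|\ge cT^{-1/2}$ w.p.a.1. Coverage follows from $T\Sigma\le s_T^2$ and the normal approximation. □

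### A.2 Random matrix lemmas

We use two results of Bandeira, Boedihardjo and van Handel (2023, Theorems 2.1 and 2.8). Let $\mathbf Y=\mathbf Y_0+\sum_{i\ge1}\xi_i\mathbf Y_i$ be $d\times d$, with non-random symmetric coefficients and i.i.d. $N(0,1)$ variables $\xi_i$. Let $\mathbf Y_{\rm free}=\mathbf Y_0\otimes1+\sum_i\mathbf Y_i\otimes s_i$ for a free semicircular family $(s_i)$, and let $\mathbb E_{\rm free}$ apply the trace of that family entrywise. Put $\sigma^2=\|\sum_{i\ge1}\mathbf Y_i^2\|_2$, and let $v^2$ be the spectral norm of the covariance matrix of the entries of $\mathbf Y$.

- (R1) With probability at least $1-e^{-x^2}$, every eigenvalue of $\mathbf Y$ is within $C\{\sqrt{v\sigma}(\log d)^{3/4}+vx\}$ of the spectrum of $\mathbf Y_{\rm free}$.
- (R2) For non-real $z$, $\|\mathbb E(z-\mathbf Y)^{-1}-\mathbb E_{\rm free}(z-\mathbf Y_{\rm free})^{-1}\|_2\le v^2\sigma^2|\operatorname{Im}z|^{-5}$.

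**Lemma 2 (Stable weights).** *Let $\mathbf Z$ be $T\times K$, $K\le T$, with i.i.d. $N(0,1/T)$ entries. Let $g$ be an $m\times m$ symbol, possibly depending on $T$, such that $g$, $g^{-1}$ and $\langle g\rangle^{-1}$ are uniformly bounded and*
$$\kappa_T\,\|\langle g\rangle^{-1}\|_2^2\,\langle\|g\|_2^2\rangle\le1-c. \tag{10}$$
*With $\Omega=g^{-1}-\kappa_T\langle g\rangle^{-1}$, put*
$$\mathbf M=\begin{pmatrix}\mathbf C[\Omega]&\underline{\mathbf Z}\\ \underline{\mathbf Z}'&0\end{pmatrix},\qquad \bar{\mathbf R}=\begin{pmatrix}\mathbf C[g]&0\\0&-\langle g\rangle^{-1}\otimes\mathbf I_K\end{pmatrix}.$$
*There are a constant $c_0>0$ and a matrix function $\mathbf R(\mathbf Z)$, bounded in spectral norm and Lipschitz in Frobenius norm uniformly in $T$, such that:*

*(a) the singular values of $\mathbf M$ lie in $[2c_0,1/(2c_0)]$ with probability at least $1-e^{-cT}$;*

*(b) $\mathbf R=\mathbf M^{-1}$ whenever they lie in $[c_0,1/c_0]$;*

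*(c) $\mathbb E|\operatorname{tr}\mathbf D(\mathbf R-\bar{\mathbf R})|^2\le C\|\mathbf D\|_F^2/T$ for all non-random $\mathbf D$.*

*Proof.* Write $\mathbf M=\mathbf M_0+\sum_i\xi_i\mathbf M_i$, where the $\xi_i$ are the entries of $\sqrt T\mathbf Z$. The $\mathbf M_i$, $i\ge1$, are symmetric. The order-preserving map $\mathcal S(\mathbf D)=\sum_{i\ge1}\mathbf M_i\mathbf D\mathbf M_i$ satisfies
$$\mathcal S\big(\operatorname{diag}(\mathbf C[a],\,b\otimes\mathbf I_K)\big)=\operatorname{diag}\big(\kappa_Tb\otimes\mathbf I_T,\ \langle a\rangle\otimes\mathbf I_K\big). \tag{11}$$
Hence $\mathbf M_0=\bar{\mathbf R}^{-1}+\mathcal S(\bar{\mathbf R})$.

Realise $s_i=\ell_i+\ell_i^*$ by creation operators on the full Fock space. Then $\ell_i^*\ell_j=\delta_{ij}$, each $\ell_i^*$ annihilates the vacuum, and the trace is the vacuum expectation. For $\mathcal L=\sum_i\mathbf M_i\otimes\ell_i$ we have $\mathcal L^*\mathbf D\mathcal L=\mathcal S(\mathbf D)$, so $\|\mathcal L\|\le1$ and
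$$\mathbf M_{\rm free}:=\mathbf M_0+\mathcal L+\mathcal L^*=(1+\mathcal L^*\bar{\mathbf R})\,\bar{\mathbf R}^{-1}(1+\bar{\mathbf R}\mathcal L).$$
By (10) and (11),
$$\|(\bar{\mathbf R}\mathcal L)^2\|^2=\big\|\mathcal S\big(\bar{\mathbf R}'\mathcal S(\bar{\mathbf R}'\bar{\mathbf R})\bar{\mathbf R}\big)\big\|_2\le1-c,$$
and the same holds with $\bar{\mathbf R}'$ in place of $\bar{\mathbf R}$. Both outer factors are therefore inverted by Neumann series with bounded sums. Thus $\|\mathbf M_{\rm free}^{-1}\|\le C$. Only the leading terms of the series contribute to the vacuum expectation, so $\mathbb E_{\rm free}\mathbf M_{\rm free}^{-1}=\bar{\mathbf R}$.

Now let $\mathbf Y=\left(\begin{smallmatrix}0&\mathbf M\\ \mathbf M'&0\end{smallmatrix}\right)$, for which $\sigma\le1$ and $v^2\le4m/T$. The spectrum of $\mathbf Y_{\rm free}$ is bounded and bounded away from zero. Taking $x$ in (R1) to be a small multiple of $\sqrt T$ gives (a), for small enough $c_0$.

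Fix a smooth compactly supported $\varphi$ with $\varphi(x)=1/x$ on $\{c_0\le|x|\le1/c_0\}$, a set that contains the spectrum of $\mathbf Y_{\rm free}$. Let $\mathbf R$ be the lower-left block of $\varphi(\mathbf Y)$. It satisfies (b), and it is bounded and Lipschitz because $\varphi$ is. The Helffer–Sjöstrand formula writes $\varphi(\mathbf Y)$ as an integral of $(z-\mathbf Y)^{-1}$ against a compactly supported density of size $O(|\operatorname{Im}z|^5)$. So (R2) gives $\|\mathbb E\mathbf R-\bar{\mathbf R}\|_2\le C/T$. By (5), $\operatorname{Var}(\operatorname{tr}\mathbf D\mathbf R)\le C\|\mathbf D\|_F^2/T$. Since $\|\mathbf D\|_*\le C\sqrt T\|\mathbf D\|_F$, (c) follows. □

When $\operatorname{Re}\Omega\succeq c\mathbf I$, define for any $\mathbf Z$
$$\mathbf H_Z=\underline{\mathbf O}\,(\underline{\mathbf O}'\mathbf C[\Omega]\underline{\mathbf O})^{-1}\underline{\mathbf O}',$$
where the columns of $\mathbf O$ are an orthonormal basis of the null space of $\mathbf Z'$. Then $\|\mathbf H_Z\|_2\le C$ and $\operatorname{Re}\mathbf H_Z\succeq c\,\underline{\mathbf O}\,\underline{\mathbf O}'$. If $\mathbf Z$ has full column rank, $\mathbf H_Z$ is the upper-left block of $\mathbf M^{-1}$, and equals $\mathbf H(\mathbf Z)$ for the weights $\mathbf C[\Omega]^{-1}$.

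**Lemma 3 (Non-normal innovations).** *Let $g$ be as in Lemma 2, with $\operatorname{Re}\Omega\succeq c\mathbf I$ and $\kappa_T\le1-c$. If $\sqrt T\mathbf Z$ has i.i.d. standardised entries with bounded eighth moment, then for all non-random $\mathbf D$,*
$$\mathbb E|\operatorname{tr}\mathbf D(\mathbf H_Z-\mathbf C[g])|^2\le C\|\mathbf D\|_F^2/T.$$

*Proof.* For normal entries this follows from Lemma 2, as the exceptional event is exponentially unlikely. In general, take $\|\mathbf D\|_F=1$, single out a column $z$ and condition on the others. Let $\mathbf H_0$ be built from those others, and put
$$\hat{\mathbf S}=\underline z'\mathbf H_0\underline z,\qquad \hat{\mathbf N}=\underline z'\mathbf H_0\mathbf D\mathbf H_0\underline z.$$
Their means $\mathbf S$ and $\mathbf N$ are the same whether or not $z$ is normal, and satisfy $\operatorname{Re}\mathbf S\succeq c\mathbf I$ and $\|\mathbf N\|_2\le CT^{-1/2}$. In $L^4$, $\hat{\mathbf S}-\mathbf S$ is $O(T^{-1/2})$, and the centred matrix $\boldsymbol\Lambda=\hat{\mathbf N}-\hat{\mathbf S}\mathbf S^{-1}\mathbf N$ is $O(T^{-1})$.

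Outside an event of probability $O(T^{-2})$ we have $\|\hat{\mathbf S}^{-1}\|_2\le C$ and, by block inversion, $\mathbf H_Z=\mathbf H_0-\mathbf H_0\underline z\,\hat{\mathbf S}^{-1}\underline z'\mathbf H_0$. There,
$$\operatorname{tr}\mathbf D(\mathbf H_0-\mathbf H_Z)-\operatorname{tr}\mathbf S^{-1}\mathbf N=\operatorname{tr}\mathbf S^{-1}\boldsymbol\Lambda+\operatorname{tr}(\hat{\mathbf S}^{-1}-\mathbf S^{-1})\boldsymbol\Lambda.$$
The left side is always bounded, since $\mathbf H_0-\mathbf H_Z$ has rank at most $m$. It therefore has mean $O(T^{-3/2})$ and second moment $O(T^{-2})$. Replacing the $K$ columns by normal ones in turn changes $\mathbb E\operatorname{tr}\mathbf D\mathbf H_Z$ by $O(T^{-1/2})$. The Efron–Stein inequality bounds the variance by $O(T^{-1})$. □

### A.3 Below the threshold

**Lemma 4 (The spectral weights).** *Let $\kappa<\kappa_h(f)$. The symbol $g$ in (3) satisfies the conditions of Lemmas 2 and 3, and*
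$$\langle g\iota\,e^{-il\lambda}/f\rangle=0,\qquad l=1,\dots,h. \tag{12}$$
*Moreover, $\|\mathbf B(f)\|_2\le C$, $\operatorname{Re}\mathbf B(f)\succeq c\mathbf I$, and $\|\mathbf B(f_1)-\mathbf B(f)\|_2\le C\max|f_1-f|$ for real symbols $f_1$ with $\max|f_1-f|\le c$.*

*Proof.* Convergence of Riemann sums gives $k_T\to\kappa_h(f)$, so $k_T-\kappa_T\ge c$. The normal equations for $\gamma$ are $\langle\phi e^{-il\lambda}/f\rangle=0$. They give the second row of (12), and also $\langle\phi\rangle=\langle|\phi|^2\rangle=k_T$. The first row follows from the definition of $\omega$ and $\langle2i\sin(j\lambda)e^{-il\lambda}\rangle=\delta_{jl}$.

Direct multiplication gives $g^*g=n\mathbf I_2$ and $\operatorname{Re}g=s\omega_0\mathbf I_2$, where $n=s^2|\omega|^2+|\phi|^2$. The choice of $s$ ensures $c\le n\le\omega_0$. Hence $\operatorname{Re}g^{-1}\succeq s\mathbf I_2$ and $\langle\|g\|_2^2\rangle\le\langle\omega_0\rangle=2k_T-\kappa_T$. Also
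$$\langle g\rangle=\begin{pmatrix}s\langle\omega_0\rangle&-k_T\\k_T&s\langle\omega_0\rangle\end{pmatrix},\qquad \|\langle g\rangle^{-1}\|_2\le\frac1{k_T},\qquad \operatorname{Re}\langle g\rangle^{-1}\preceq\frac{s\langle\omega_0\rangle}{k_T^2}\mathbf I_2.$$
The identity $\kappa_T(2k_T-\kappa_T)/k_T^2=1-(1-\kappa_T/k_T)^2$ now gives both (10) and $\operatorname{Re}\Omega\succeq s(1-\kappa_T/k_T)^2\mathbf I_2$. The bounds on $\mathbf B(f)$ follow because $\Omega$, $f$ and $1/f$ are bounded.

Finally, the normal equations have a matrix with eigenvalues between $\min f^{-2}$ and $\max f^{-2}$. Every other inverse or square root in the construction is likewise taken of a quantity bounded away from singularity. This gives the Lipschitz bound. □

*Proof of Theorems 1(i) and 2.* First use the weights $\mathbf B(f)$. Let $\mathbf Z$ have rows $\eta_t'/\sqrt T$, $t=1,\dots,T$, and define the circular design $\mathbf G^\circ=\sqrt T\,\mathbf C[\psi]\mathbf Z\boldsymbol\Gamma^{1/2}$. The terms multiplying $\psi_j$ in $\mathbf G$ and $\mathbf G^\circ$ differ in at most $|j|$ rows. Hence
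$$\mathbb E\|\mathbf G-\mathbf G^\circ\|_*\le C\sqrt K\sum_j|j\psi_j|, \tag{13}$$
and $\|\tilde{\mathbf X}-\mathbf G^\circ\|_*=O_p(\sqrt T)$. The extreme singular values of $\mathbf Z$ converge to $1\pm\sqrt\kappa$ (Bai and Yin 1993). With Lemma 4, both $\mathbf G^\circ$ and $\tilde{\mathbf X}$ therefore satisfy (W1), with upper bounds holding in probability. The identity $\mathbf Q_1^{-1}-\mathbf Q_2^{-1}=\mathbf Q_1^{-1}(\mathbf Q_2-\mathbf Q_1)\mathbf Q_2^{-1}$ then gives
$$\|\mathbf H(\tilde{\mathbf X})-\mathbf H(\mathbf G^\circ)\|_*=O_p(1). \tag{14}$$
W.p.a.1, $\mathbf H(\mathbf G^\circ)$ equals $\mathbf H^\circ=\mathbf C[\mathbf I_2/\bar\psi]\,\mathbf H_Z\,\mathbf C[\mathbf I_2/\psi]$. By Lemma 3,
$$\mathbb E|\operatorname{tr}\mathbf D(\mathbf H^\circ-\mathbf C[g/f])|^2\le C\|\mathbf D\|_F^2/T. \tag{15}$$

We now bound the sums in (W2)–(W4).

- By (12), the entries of $\mathbf C[g/f]$ that correspond to the $d_{jlt}$ vanish. Applying (15) to each of these $O(T)$ entries and using (14) gives $\sum d_{jlt}^2=O_p(1)$.
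- If $(\sigma_t)$ is independent of $(\eta_t)$, condition on it and let $\mathbf D$ carry the $\sigma_t^2$ on the relevant diagonal. Then (14) and (15) give $\sum_t\sigma_t^2d_{jlt}=O_p(1)$.
- We have $\mathbf\Pi=\mathbf J'\mathbf B^{-1}\mathbf H\mathbf J$ and $\mathbf B^{-1}\mathbf C[g/f]=\mathbf C[\Omega g]$, where $\langle\Omega g\rangle=(1-\kappa_T)\mathbf I_2$. Applying (15) with matrices $\mathbf D$ of rank one, and again (14), gives $\sum_t(\mathbf\Pi_{tt}-1+\kappa_T)^2=O_p(1)$.

Theorem 3 holds along every non-random sequence, hence uniformly over designs that satisfy its conditions with given constants and rates. The bounds above place $\mathcal D$ in such a set with probability arbitrarily close to one. Conditioning on $\mathcal D$ proves both results for $\mathbf B(f)$.

It remains to account for $\hat f$. Since $\|\mathbf X-\mathbf G^\circ\|_*=O_p(\sqrt T)$, replacing $\mathbf X$ by $\mathbf G^\circ$ changes the $\hat c_j$ by $O_p(T^{-1})$, uniformly in $j$. For $\mathbf G^\circ$, $\hat c_j$ is a quadratic form in $KT$ independent variables. Its variance is $O(T^{-2})$, and its mean is within $O(T^{-2})$ of the $j$th Fourier coefficient of $f$. The omitted Fourier coefficients have absolute sum $O(T^{-2/3})$. Hence $\max|\hat f-f|=O_p(T^{-2/3})$.

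By Lemmas 1 and 4, using $\hat f$ changes $\mathbf F(\mathbf X)$ by $O_p(T^{-7/6})$ in spectral norm. It thus changes $r'\hat\beta$ by $O_p(T^{-2/3})$, $w$ by $O_p(T^{-7/6})$ and $\hat\varepsilon$ by $O_p(T^{-1/6})$. The first change is $o_p(T^{-1/2})$, and the other two are smaller than the remainders in Lemma 1. □

### A.4 Above the threshold

*Proof of Theorem 1(ii).* We start from a law $\mathbb Q$ under which $y$ is independent of $\mathbf X$. We then construct $\beta$, with $r'\beta\ge c$, such that $y-\mathbf X\beta$ cannot be reliably distinguished from a valid error sequence. Changing the sign of $y$ gives the second process. After a linear change of the regressors we may assume $\boldsymbol\Gamma=\mathbf I$ and $r=e_1$.

*Step 1: the feedback polynomial.* Let $\int$ denote the average over $[-\pi,\pi]$. By (1), $1-\kappa_h(f)$ is the supremum of $(\int\gamma^0/f)^2/\int|\gamma^0/f|^2$ over non-zero $\gamma^0=\sum_{l=1}^h\gamma^0_le^{il\lambda}$ with real coefficients. Those without zeros on $[-\pi,\pi]$ are dense, as one sees by multiplying $\gamma^0_l$ by $b^l$ with $b$ near one. So we can choose such a $\gamma^0$ whose ratio exceeds $1-\kappa'$ for all $\kappa'\le\kappa$ close to $\kappa$.

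The function $\gamma^0$ is real at only finitely many frequencies. Hence we can fix such a $\kappa'$ for which $(1-\kappa')\gamma^0/f$ never equals $\int\gamma^0/f$. We use only the first $\min\{K,\lfloor\kappa'T\rfloor\}$ regressors, and from now on $K$ denotes their number. The others are independent circular normal series with no feedback and zero coefficients.

Put
$$\gamma=\sum_{l=1}^h\gamma_le^{il\lambda}=\frac{(1-\kappa_T)\gamma^0}{\langle\gamma^0/f\rangle},\qquad g=1-\bar\gamma/f.$$
Then $|\gamma|$ and $|g|$ lie in $[c,C]$, $\langle g\rangle=\kappa_T$, and
$$\langle|g|^2\rangle=2\kappa_T-1+(1-\kappa_T)^2\frac{\langle|\gamma^0/f|^2\rangle}{\langle\gamma^0/f\rangle^2}\le\kappa_T-c.$$
So Lemma 2 applies with $m=1$ and $\Omega=\bar\gamma/(fg)$. This is where $\kappa>\kappa_h(f)$ is used.

*Step 2: the reference law.* For a small fixed $\tau>0$, let
$$u=1-\tau\gamma,\qquad f_y=\frac{|u|^2}{1-\tau|\gamma|^2/f},\qquad \mathbf N=\mathbf C[\gamma],\qquad \mathbf U=\mathbf C[u],\qquad \mathbf B=\mathbf C[g/\bar\gamma].$$
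Under $\mathbb Q$, draw independently $\mathbf Z$ as in Lemma 2, $y\sim N(0,\mathbf C[f_y])$, $\zeta\sim N(0,\mathbf I_K)$, and standard normal $\varepsilon_{1-h},\dots,\varepsilon_0$. Let $\mathbf X=\sqrt T\mathbf C[\psi]\mathbf Z$ and $\mathbf Q=\mathbf X'\mathbf B\mathbf X/T=\mathbf Z'\mathbf C[\Omega]^{-1}\mathbf Z$. By Lemma 2(a), $\det\mathbf Q$ is a non-zero polynomial in $\mathbf Z$, so $\mathbf Q$ is almost surely invertible. For a number $\nu>0$ chosen below, define
$$\beta=\mathbf Q^{-1}\Big\{\nu\big(r+\zeta/\sqrt T\big)-\tau\mathbf X'\mathbf B\mathbf U^{-1}\mathbf Ny/T\Big\}, \tag{16}$$
and
$$\varepsilon=y-\mathbf X\beta,\qquad \alpha=-\tau\beta/\|\beta\|^2,\qquad \alpha_l=\gamma_l\alpha,\qquad \tilde x_t=x_t-\sum_l\alpha_l\varepsilon_{t-l}.$$
The equations (2) then hold identically.

Let $-\mathbf S$ be the lower-right block of $\mathbf R$, which equals $-\mathbf Q^{-1}$ on the event in Lemma 2(b). Let $\beta^\circ$ be (16) with $\mathbf S$ in place of $\mathbf Q^{-1}$. As $y$ is centred and independent of $(\mathbf Z,\zeta)$, we have $\mathbb E\|\beta^\circ\|^2=\nu^2a_T+\tau^2b_T$. Here $a_T\in[c,C]$ and $b_T\le C$ uniformly in small $\tau$, and neither depends on $\nu$. For small $\tau$ we can therefore choose $\nu\asymp\sqrt\tau$ so that $\mathbb E\|\beta^\circ\|^2=\tau$. By Lemma 2(c),
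$$\mathbb E\frac{\zeta'\beta^\circ}{\nu\sqrt T}=\frac{\mathbb E\operatorname{tr}\mathbf S}{T}=1+O(T^{-1}),\qquad \mathbb E\,r'\beta^\circ=\frac\nu{\kappa_T}+O(T^{-1/2}).$$

As a function of the underlying standard normal variables, $\beta^\circ$ has a Jacobian of spectral norm at most $T^{-1/2}$ times a fixed polynomial in $\|\mathbf Z\|_2$, $\|y\|/\sqrt T$ and $\|\zeta\|/\sqrt T$. Such a polynomial also bounds $\|\beta^\circ\|$. These three variables have bounded moments of all orders. By (5), in every $L^p$,
$$\|\beta^\circ\|^2=\tau+O(T^{-1/2}),\qquad \frac{\zeta'\beta^\circ}{\nu\sqrt T}=1+O(T^{-1/2}),\qquad r'\beta^\circ=\frac\nu{\kappa_T}+O(T^{-1/2}). \tag{17}$$

Let $\chi_0\in[0,1]$ be a Lipschitz function of the extreme singular values of $\mathbf M$ that equals one on the event in Lemma 2(a) and zero off the event in Lemma 2(b). Put $\chi=\chi_0\,\mathbb 1\{\tau/2\le\|\beta\|^2\le2\tau\}$. Then $\beta=\beta^\circ$ where $\chi>0$, and $\mathbb Q[\chi=1]\to1$.

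*Step 3: the score of the errors.* Up to a constant, the log-density of $(\mathbf X,y,\beta,\varepsilon_{1-h},\dots,\varepsilon_0)$ is
$$\ell=-\tfrac12\Big\{\operatorname{tr}\mathbf X'\mathbf C[1/f]\mathbf X+y'\mathbf C[1/f_y]y+\|\zeta\|^2+\sum_{t\le0}\varepsilon_t^2\Big\}+\log|\det\mathbf Q|,$$
with $\zeta$ solved from (16). For fixed $\beta$ and pre-sample errors, the maps $(\mathbf X,y)\mapsto(\mathbf X,\varepsilon)\mapsto(\tilde{\mathbf X},\varepsilon)$ have unit Jacobian. So $\ell$ is also the log-density of $(\tilde{\mathbf X},\beta,\varepsilon^+)$. Let $\nabla$ be the gradient in $\varepsilon^+$ at fixed $(\tilde{\mathbf X},\beta)$. We claim that
$$\mathbb E_{\mathbb Q}\big[\chi^2\|\nabla\ell+\varepsilon^+\|^2\big]\le C. \tag{18}$$

We first hold fixed the circular counterpart $\mathbf X^\circ=\mathbf X-\mathbf N\varepsilon\alpha'$ of $\tilde{\mathbf X}$. With $z=\mathbf X^\circ\beta$, equation (16) and $\alpha'\beta=-\tau$ give
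$$\mathbf X\beta=z-\tau\mathbf N\varepsilon,\qquad y=z+\mathbf U\varepsilon,\qquad \zeta=\frac{\mathbf X'\mathbf B\mathbf U^{-1}z}{\nu\sqrt T}-\sqrt T\,r.$$
Put $\theta_1=\tau/\|\beta\|^2$, $\theta_2=\zeta'\beta/(\nu\sqrt T)$ and $\varrho=(\mathbf B\mathbf X\mathbf Q^{-1}+\mathbf B'\mathbf X\mathbf Q'^{-1})\alpha/T$. At fixed $(\mathbf X^\circ,\beta)$ the vector $z$ is fixed, so
$$\begin{aligned}-\frac{\partial\ell}{\partial\varepsilon}&=\mathbf N'\mathbf C[1/f]\mathbf X\alpha+\mathbf U'\mathbf C[1/f_y]y-\theta_1\theta_2\mathbf N'\mathbf B\mathbf U^{-1}z-\mathbf N'\varrho\\
&=\mathbf C\Big[\frac{\theta_1\tau|\gamma|^2}{f}+\frac{|u|^2}{f_y}\Big]\varepsilon+\mathbf C\Big[\frac{\bar u}{f_y}-\frac{\theta_1\bar\gamma}{f}-\frac{\theta_1\theta_2g}{u}\Big]z-\mathbf N'\varrho.\end{aligned}$$
At $\theta_1=\theta_2=1$ the first symbol equals one. The second, multiplied by $u$, equals
$$1-\frac{\tau|\gamma|^2}{f}-\frac{\bar\gamma(1-\tau\gamma)}{f}-g=0.$$
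On $\{\chi>0\}$, the errors $\theta_1-1$ and $\theta_2-1$ are $O(T^{-1/2})$ in every $L^p$ by (17). On the same event, $\|\varepsilon\|$ and $\|z\|$ are $O(\sqrt T)$ in every $L^p$, and $\|\varrho\|\le CT^{-1/2}$. Hölder's inequality gives $\mathbb E_{\mathbb Q}[\chi^2\|\partial\ell/\partial\varepsilon+\varepsilon\|^2]\le C$. In the pre-sample coordinates, $\partial\ell/\partial\varepsilon_t+\varepsilon_t=0$.

Now $\mathbf X^\circ=\tilde{\mathbf X}+(\mathbf D\varepsilon^+)\alpha'$ for a bounded non-random $\mathbf D$ that vanishes outside its first $h$ rows. Holding $\tilde{\mathbf X}$ fixed instead of $\mathbf X^\circ$ therefore adds $\mathbf D'q$ to the gradient, where $q$ is the gradient of $\ell$ in $k\in\mathbb R^T$ along $\mathbf X^\circ+k\alpha'$:
$$q=-\mathbf C[1/f]\mathbf X\alpha+\tau\mathbf C[1/f_y]y+\theta_1\theta_2\mathbf B\mathbf U^{-1}z+\frac{\tau(\mathbf B\mathbf U^{-1})'\mathbf X\zeta}{\nu\sqrt T}+\varrho.$$
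The same bounds give $\mathbb E_{\mathbb Q}[\chi^2\|q\|^2]\le CT$. A cyclic shift of the rows of $(\mathbf Z,y)$ preserves $\mathbb Q$, $\beta$ and $\chi$, and shifts $q$. Hence $\mathbb E_{\mathbb Q}[\chi^2q_t^2]\le C$ for every $t$. Only $h$ coordinates of $q$ enter $\mathbf D'q$, which proves (18).

*Step 4: the two processes.* Let $\bar{\mathbb Q}$ have density $\chi^2/\mathbb E_{\mathbb Q}\chi^2$ with respect to $\mathbb Q$. The total variation distance between the two tends to zero. Under $\mathbb P_+$, draw $(\tilde{\mathbf X},\beta)$ from its law under $\bar{\mathbb Q}$, draw $\varepsilon^+\sim N(0,\mathbf I)$ independently, define the $\alpha_l$ from $\beta$ as before, and generate the data by (2).

This process satisfies Assumption *Feedback and Errors*, since $\|\alpha\|^2$ and $\|\beta\|^2$ are at most $2\tau$. Under $\mathbb Q$, $\mathbf X$ is a circular normal design. The matrix $\mathbf X-\tilde{\mathbf X}$ has rank one and, w.p.a.1, norm at most $C\sqrt{\tau T}$, with $C$ independent of small $\tau$. By (13) and the Bai–Yin theorem, Assumption *Stationary Design* holds under $\mathbb Q$ for small $\tau$, with the unused regressors included. A maximal coupling of $\mathbb Q$ and $\bar{\mathbb Q}$ transfers it to $\mathbb P_+$. By (17), $r'\beta>c$ w.p.a.1 under $\mathbb P_+$.

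Gross's inequality states that, under a standard normal law,
$$\mathbb E[F^2\log F^2]-\mathbb EF^2\log\mathbb EF^2\le2\,\mathbb E\|\nabla F\|^2.$$
Apply it for fixed $(\tilde{\mathbf X},\beta)$ to the locally Lipschitz function $F=\chi\exp(\ell/2+\|\varepsilon^+\|^2/4)$, and integrate over $(\tilde{\mathbf X},\beta)$. By (18) and $\|\nabla\chi\|\le C$, the Kullback–Leibler divergence between the laws of $(\tilde{\mathbf X},\beta,\varepsilon^+)$ satisfies
$$\mathrm{KL}(\bar{\mathbb Q}\,\|\,\mathbb P_+)\le\frac{2\,\mathbb E_{\mathbb Q}\big\|\nabla\chi+\tfrac12\chi(\nabla\ell+\varepsilon^+)\big\|^2}{\mathbb E_{\mathbb Q}\chi^2}\le C.$$
For any event $A$, we have $\bar{\mathbb Q}[A]\log(1/\mathbb P_+[A])\le\mathrm{KL}+\log2$. Thus
$$\mathbb Q[A]\ge1/2\quad\text{implies}\quad\mathbb P_+[A]\ge c. \tag{19}$$

Define $\mathbb P_-$ by changing the signs of $\beta$, the $\alpha_l$ and $\varepsilon^+$. This leaves $\mathbf X$ unchanged and replaces $y$ by $-y$. The law of $(\mathbf X,y)$ under $\mathbb Q$ is invariant under that replacement. So (19) also holds for $\mathbb P_-$ when $A$ depends only on the data, and $r'\beta<-c$ w.p.a.1 under $\mathbb P_-$.

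For any estimator, one of $\{\hat\theta\le0\}$ and $\{\hat\theta>0\}$ has $\mathbb Q$-probability at least $1/2$. In the first case its error exceeds $c$ with $\mathbb P_+$-probability at least $c-o(1)$. In the second case the same holds under $\mathbb P_-$. □

### A.5 Values of the threshold

*Proof of Proposition 1.* Let $\gamma$ attain the minimum in (1), and let $\int$ again denote the average over $[-\pi,\pi]$.

(i) For every $\lambda$, $\sum_{j=0}^h\gamma(\lambda+2\pi j/(h+1))=0$. Hence $\operatorname{Re}\gamma\le0$ on at least a fraction $1/(h+1)$ of the frequencies, and there $|1-\gamma/f|\ge1$. So $\kappa_h(f)\ge1/(h+1)$. Equality would make the continuous function $|1-\gamma/f|$ equal almost everywhere to a non-trivial indicator, which is impossible. For $h=1$, we have $|1-\gamma/f|\ge1$ on a half of the circle where $\cos\lambda$ has constant sign, and $|1-\gamma/f|\ge|\sin\lambda|$ on the other half. This gives $1/2+1/4$.

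(ii) Since $\int\gamma=0$, we have $\int f=\int f(1-\gamma/f)$. The Cauchy–Schwarz inequality gives $\kappa_h(f)\ge(\int f)^2/\int f^2$, and Parseval's identity completes the argument.

(iii) With $z=e^{i\lambda}$, $\gamma/f$ is proportional to $(\gamma/z)(z-\rho)(1-\rho z)$. As the $\gamma_l$ vary, it ranges over the real polynomials of degree at most $h+1$ that vanish at $\rho$ and $1/\rho$. In the coefficient space $\mathbb R^{h+2}$, their orthogonal complement is spanned by $(\rho^j)_{j=0}^{h+1}$ and $(\rho^{h+1-j})_{j=0}^{h+1}$. The threshold is the squared length of the projection of $e_1$ on this complement:
$$\kappa_h(f)=\begin{pmatrix}1&\rho^{h+1}\end{pmatrix}\begin{pmatrix}S&(h+2)\rho^{h+1}\\(h+2)\rho^{h+1}&S\end{pmatrix}^{-1}\begin{pmatrix}1\\ \rho^{h+1}\end{pmatrix}.$$
This is the stated formula. It is non-increasing in $h$ by (1), and it tends to $1-\rho^2$ because $S\to(1-\rho^2)^{-1}$ and $h^2u\to0$. □
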